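# What the Training Scenarios Cannot Reveal: Minimax Optimality of Dirichlet Probability Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carè, Garatti, and Campi proved that, in a nondegenerate convex min-max program with $d$ variables and $N$ scenarios, the risks of the empirical costs from rank $d+1$ on have an ordered Dirichlet distribution. This result leaves a tail of the cost distribution, of mass about $d/N$, unresolved. We prove converses that apply to arbitrary measurable procedures using the whole training sample. They hold already for linear regression with an unknown density, and for every fit whose largest residual is within a constant factor of the min-max value, including least squares. The only distribution-free laws for the risks of data-dependent thresholds are mixtures of those given by the empirical costs and by the zero threshold. Probability boxes based on the Dirichlet law are exactly minimax for every $N>d$. At fixed confidence, the minimax width is asymptotic to the larger of $d/N$ and the Kolmogorov–Smirnov width. Finally, for linear programs with $3\le d<N$, a worst-case error of order $d/N$ is unavoidable even at one prescribed cost level.

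**Key words.** scenario approach, empirical costs, tolerance limits, confidence bands, minimax lower bounds

**AMS subject classifications.** 90C15, 62G15, 62C20

## 1. Introduction

Let $f(x,\delta)$ be a cost that is convex and continuous in $x$, where $x$ ranges over a convex set $\mathcal X\subseteq\mathbb R^d$. Let $\mathbf D=(\delta^{(1)},\dots,\delta^{(N)})$, with $N>d\ge1$, be a sample of independent scenarios from an unknown law $\mathbb P$. We denote by $x^*$ the solution of

$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N} f(x,\delta^{(i)}),\tag{1}$$

which is assumed to exist, with ties broken by least Euclidean norm.

**DEFINITION 1 (empirical costs and risks).** The *empirical costs* $c_1^*\ge\dots\ge c_N^*$ are the sorted values $f(x^*,\delta^{(i)})$. The *risk* of a pair $(x,c)$ is $R(x,c)=\mathbb P\{f(x,\delta)>c\}$, and $R_k=R(x^*,c_k^*)$.

For $k=d+1,\dots,N$, let $\rho_k$ be the $k$th smallest of $N$ independent uniform variables on $[0,1]$. The vector $\rho=(\rho_{d+1},\dots,\rho_N)$ has an ordered Dirichlet distribution. Throughout, we use the conventions

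$$\rho_d=0,\qquad \rho_{N+1}=1.$$

Problem (1) is *nondegenerate* if $c^*_{d+1},\dots,c^*_N$ are almost surely distinct for every $N>d$. This holds whenever $f(x,\delta)$ has no atoms for each fixed $x$. For nondegenerate problems, Carè, Garatti, and Campi [6, Theorem 1] proved that

$$(R_{d+1},\dots,R_N)\ \text{ has the same law as }\ \rho .\tag{2}$$

From (2) they obtained a confidence band, or *probability box*, for the cost distribution of $x^*$.

The box gives no information on how the mass $R_{d+1}\approx d/N$ is distributed above $c_{d+1}^*$. It is suggested in [6] that (2) may be the most general distribution-free statement, because the laws of $R_1,\dots,R_d$ depend on the problem. That observation concerns only the empirical costs, however, and the user knows much more, namely the $N$ functions $f(\cdot,\delta^{(i)})$. For example, one can delete a scenario, solve (1) again, and evaluate the new solution on the deleted scenario. This produces up to $d+1$ values above $c_1^*$, which look like substitutes for the missing order statistics. Can these values, or any other statistics, improve on (2)?

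Later work has extended the positive results. Carè, Campi, and Garatti [5, Theorem 3] bound general post-design risks from both sides, with a gap at least of the order of the number of support scenarios divided by $N$. Calafiore [3, 4] determines the exact worst-case confidence of upper risk bounds, including bounds that are simultaneous over all cost levels. These sharpness results concern certificates that are prescribed functions of an observed count, so they leave other uses of the data open. In learning theory, lower bounds on the assessment of a fitted model are known for particular methods, such as cross-validation [13] and conformal methods [2], and for overparameterized classes [8].

In this paper we allow every measurable procedure, and we show that (2) is the exact limit for distribution-free thresholds and for the worst-case size of a box. The hard instances are unconstrained $L_\infty$ regression problems, the first example in [6]. In these instances the whole upper tail lies in a window whose two endpoints the data cannot distinguish. The construction also applies to least squares and to every other $L_p$ fit. Hence none of these criteria admits, in the worst case, a narrower box than min-max does.

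### 1.1. Structure of the paper

The results are stated in section 2 and discussed in section 3. Section 4 evaluates them numerically, and section 5 contains the proofs.

## 2. The limits of in-sample assessment: Theoretical results

All procedures are Borel functions of $\mathbf D$. They may use an independent random seed, which we regard as part of $\mathbf D$. Theorems 1 and 2 and Corollary 1 refer to the following set-up.

*Assumption 1 (regression).* We have $\mathcal X=\mathbb R^d$, $\delta=(u,y)\in\mathbb R^d\times\mathbb R$, and $f(x,\delta)=|y-u^\top x|$. The law $\mathbb P$ ranges over the class $\mathcal P$ of all laws with a density on $\mathbb R^{d+1}$.

These problems are nondegenerate, so (2) holds. A lower bound for them applies a fortiori to any method that must work for all nondegenerate convex problems.

**DEFINITION 2 (fitting rule).** A map $\hat x=\hat x(\mathbf D)$ is a *fitting rule* if there is a finite constant $\kappa$, possibly depending on $N$ and $d$, such that $\max_i f(\hat x,\delta^{(i)})\le\kappa\, c_1^*$ for every sample. Its *risk curve* is $G(c)=R(\hat x,c)$.

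The solution $x^*$ is a fitting rule with $\kappa=1$. A minimizer of the $p$-norm of the residuals, $1\le p<\infty$, is one with $\kappa=N$. The curve $G$ depends on $\mathbb P$ and $\mathbf D$, and it is continuous and nonincreasing.

The first theorem concerns *thresholds*, that is, arbitrary real-valued statistics $T(\mathbf D)$.

**THEOREM 1.** *Under Assumption 1, fix a fitting rule and thresholds $T_1,\dots,T_m$. There is a random vector $K\in\{d,\dots,N+1\}^m$, independent of $\rho$, such that, for every closed set $\mathcal C\subseteq[0,1]^m$,*

$$\inf_{\mathbb P\in\mathcal P}\mathbb P^N\{(G(T_1),\dots,G(T_m))\in\mathcal C\}\le\Pr\{(\rho_{K_1},\dots,\rho_{K_m})\in\mathcal C\}.\tag{3}$$

*If the law of $(G(T_1),\dots,G(T_m))$ is the same for all $\mathbb P\in\mathcal P$, then it is the law of $(\rho_{K_1},\dots,\rho_{K_m})$, and every $K_i$ is at least $d+1$ almost surely.*

*Proof.* See section 5.1. ∎

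Conversely, by (2), each law in the last statement is attained by $\hat x=x^*$ and $T_i=c^*_{K_i}$, where $c^*_{N+1}:=0$. The theorem therefore classifies all distribution-free laws. In particular, no threshold has, for all $\mathbb P$, the Beta$(k,N-k+1)$ risk of a missing order statistic $k\le d$.

For $0<\epsilon'\le\epsilon<1$, inequality (3) also gives

$$\inf_{\mathbb P\in\mathcal P}\mathbb P^N\{\epsilon'\le G(T)\le\epsilon\}\le\max_{d<k\le N}\Pr\{\epsilon'\le\rho_k\le\epsilon\},\tag{4}$$

and one of the empirical costs of $x^*$ attains equality.

We next consider boxes, which we write for $G$ rather than for the distribution function $1-G$.

**DEFINITION 3 (box).** A *box* is a data-dependent pair $L\le U$ of nonincreasing, right-continuous functions from $\mathbb R$ to $[0,1]$. Its *confidence* is

$$\inf_{\mathbb P\in\mathcal P}\mathbb P^N\{L(c)\le G(c)\le U(c)\text{ for all }c\}.$$

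Given a continuous function $\Phi$ on $[0,1]^2$, its *size* is $W=\sup_c\Phi(L(c),U(c))$. For $\Phi(\ell,h)=h-\ell$, the size is called the *width*.

Other choices of $\Phi$ allow one to give more weight to small risks.

To describe the boxes of [6], partition the real line into

$$\mathcal I_d=[c^*_{d+1},\infty),\qquad \mathcal I_k=[c^*_{k+1},c^*_k)\quad(d<k<N),\qquad \mathcal I_N=(-\infty,c_N^*).$$

A *Dirichlet box* for $x^*$ sets $L=\ell_k$ and $U=h_k$ on $\mathcal I_k$. The coefficients $0\le\ell_k\le h_k\le1$ are nondecreasing in $k$ and are chosen, possibly at random, independently of the scenarios. Its size is $\max_k\Phi(\ell_k,h_k)$. By (2), its confidence is

$$\Gamma=\Pr\{\ell_k\le\rho_k\ \text{ and }\ \rho_{k+1}\le h_k,\quad k=d,\dots,N\}.\tag{5}$$

**THEOREM 2.** *Under Assumption 1, suppose that a box for some fitting rule has confidence at least $1-\beta$ and size $W$. Then there is a Dirichlet box for $x^*$ with confidence at least $1-\beta$ whose size $W'$ satisfies*

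$$\mathbb E[W']\le\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[W],\qquad \Pr\{W'\le w\}\ge\inf_{\mathbb P\in\mathcal P}\mathbb P^N\{W\le w\}\quad\text{for all }w.$$

*If $W\le w$ always, the Dirichlet box can be chosen with deterministic coefficients and $W'\le w$.*

*Proof.* See section 5.2. ∎

Let $w_{N,d}(\beta)$ be the infimum of the numbers $w$ for which some fitting rule has a box of confidence at least $1-\beta$ and width always at most $w$. Let $\chi_\beta$ be the $(1-\beta)$-quantile of $\sup_t|Y(t)|$, where $Y$ is a standard Brownian bridge.

**COROLLARY 1.** *Under Assumption 1, $w_{N,d}(\beta)$ is the infimum of $\max_k(h_k-\ell_k)$ over deterministic coefficients with $\Gamma\ge1-\beta$. For fixed $\beta\in(0,1)$, as $N\to\infty$,*

$$w_{N,d}(\beta)=(1+o(1))\max\Big\{\frac dN,\ \frac{2\chi_\beta}{\sqrt N}\Big\},\tag{6}$$

*uniformly in $1\le d<N$.*

*Proof.* See section 5.3. ∎

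A Dirichlet box covers the risk curve with probability at least $\Gamma$ in every nondegenerate convex problem. Thus $w_{N,d}(\beta)$ is also the exact minimax width for $x^*$ over that whole class.

The cost level at which the preceding obstruction occurs is unknown to the user. One might therefore hope to do better at a level specified in advance. For linear programs, this is impossible too, up to a constant factor.

**THEOREM 3.** *Let $3\le d<N$. There are a polytope $\mathcal X\subset\mathbb R^d$, a cost $f$ affine in $x$, and a finite family $\mathcal Q$ of laws, each making (1) nondegenerate, such that every estimator $\hat r(\mathbf D)$ satisfies*

$$\max_{\mathbb P\in\mathcal Q}\ \mathbb E_{\mathbb P}\big|\hat r-R(x^*,1)\big|\ge\frac d{32N}.$$

*Proof.* See section 5.4. ∎

## 3. Consequences and discussion

### 3.1. Relation to the theory of order statistics

Without a decision variable, the corresponding results are classical. Robbins [14] characterized order statistics as the distribution-free tolerance limits, under regularity conditions. Yu and Phadia [15] proved that the best invariant estimator of a continuous distribution function is minimax for the Kolmogorov–Smirnov loss. Priors under which the data say nothing about the masses between observations go back to Hill [9].

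In that setting the observations cut the population into $N+1$ blocks, none of which can be subdivided reliably. The new phenomenon here is that fitting $d$ coefficients merges the top $d+1$ blocks into one.

### 3.2. Training versus validation

A Kolmogorov–Smirnov band computed from $N$ fresh scenarios has width asymptotic to $2\chi_\beta/\sqrt N$. By (6), the training scenarios match this width to first order exactly when $\limsup d/\sqrt N\le2\chi_\beta$. At 95% confidence, the transition occurs at $d\approx2.72\sqrt N$.

Fitting on half of the sample and validating on the other half gives width $O(N^{-1/2})$ for every $d$. Hence the restriction to fitting rules cannot be removed. The bound (6), however, does not depend on $\kappa$.

The order in Theorem 3 is optimal when $d\ge\sqrt N$. Indeed, estimate $R(x^*,c)$ by the fraction of empirical costs above $c$. On $\mathcal I_d$, both quantities lie in $[0,\max\{d/N,R_{d+1}\}]$. On $\mathcal I_k$ with $k>d$, the estimate is $k/N$ and the risk lies in $[R_k,R_{k+1}]$, where $R_{N+1}=1$. By (2), the expected error is $O(d/N+N^{-1/2})$.

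### 3.3. Scope of the lower bounds

The bounds are worst-case statements. The hard laws contain scenarios of extremely different magnitudes, and better assessments may be possible for particular laws. Thresholds that depend on the regressor of the new scenario are not covered.

The condition $\epsilon'>0$ in (4) is needed. For example, $T=\|(\hat x,1)\|_2\max_i\|\delta^{(i)}\|_2$ has expected risk at most $1/(N+1)$, because only a scenario of record norm can exceed it. Thus conservative thresholds with risk far below $d/N$ exist, but (4) shows that they cannot be calibrated.

## 4. A numerical example

Take $N=1000$ and $d=100$, and suppose that a threshold with risk between $0.5\%$ and $5\%$ is wanted. With 1000 validation scenarios, the twentieth largest validation cost fails to meet this requirement with probability

$$\Pr\{\mathrm{Bin}(1000,0.005)\ge20\}+\Pr\{\mathrm{Bin}(1000,0.05)\le19\}<10^{-5}.$$

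With the training scenarios alone, (4) bounds the worst-case probability of *success* of every threshold by

$$\Pr\{\mathrm{Bin}(1000,0.05)\ge101\}<10^{-9}.$$

Both estimates follow from the Chernoff bound.

Next take $N=10^4$, $d=1000$, and $\beta=0.05$. A Dirichlet box of width at most $0.1$ has confidence at most $\Pr\{\rho_{1001}\le0.1\}\le1/2$. By Theorem 2, no fitting rule has a 95% box whose width is always at most $0.1$. In contrast, holding out 1000 scenarios gives width $2\sqrt{\ln(40)/2000}<0.086$ for the solution computed from the other 9000, by Massart's inequality [11].

## 5. Proofs

### 5.1. Proof of Theorem 1

Write $\mathrm{TV}$ for the total variation distance between laws. Theorems 1 and 2 both rest on the following proposition, which is proved in section 5.1.1.

**PROPOSITION 1.** *Fix a fitting rule and $\eta>0$. One can construct jointly a random law $\mathbb P\in\mathcal P$, a sample $\mathbf D$ with conditional law $\mathbb P^N$, a copy of $\rho$, and random levels $\alpha_k\le\omega_k$, $k=d,\dots,N$, with $\omega_d\ge\dots\ge\omega_N$, such that:*

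*(a) With probability at least $1-\eta$, for all $k$,*
$$G(\omega_k)\le\rho_k+\eta\qquad\text{and}\qquad G(\alpha_k)\ge\rho_{k+1}-\eta.$$

*(b) For each $k$, $\mathrm{TV}\big((\mathbf D,\alpha_k),(\mathbf D,\omega_k)\big)\le\eta$.*

*(c) The joint law of $\rho$ and $(\mathbf D,\omega_d,\dots,\omega_N)$ is within $\eta$, in total variation, of the product of their two laws.*

In words, the risk curve falls from about $\rho_{k+1}$ to about $\rho_k$ between two levels that the data cannot tell apart.

Let $K_i$ be the smallest $k$ with $T_i\ge\omega_k$, and set $K_i=N+1$ if there is none. By (b),

$$\Pr\{\alpha_k\le T_i<\omega_k\}=\Pr\{T_i<\omega_k\}-\Pr\{T_i<\alpha_k\}\le\eta.$$

Exclude these events, for all $i$ and $k$, together with the failure of (a). The excluded probability is at most $(mN+1)\eta$.

Suppose that $K_i=k$. If $k\le N$, then $G(T_i)\le G(\omega_k)\le\rho_k+\eta$, and for $k=N+1$ this bound on $G(T_i)$ is trivial. If $k>d$, then $T_i<\omega_{k-1}$, so that $T_i<\alpha_{k-1}$ and $G(T_i)\ge\rho_k-\eta$. For $k=d$ this bound is trivial as well. Hence $|G(T_i)-\rho_{K_i}|\le\eta$ for all $i$.

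Let $\eta\to0$ along a sequence on which the law of $K$ converges. By (c), $\rho$ and $K$ are independent in the limit. Therefore the law of $(G(T_i))_i$, averaged over the random $\mathbb P$, converges weakly to that of $(\rho_{K_i})_i$. An infimum over $\mathbb P$ is at most an average, so the portmanteau theorem gives (3).

If the law of $(G(T_i))_i$ does not depend on $\mathbb P$, it equals each average and hence the limit. Under the standard Gaussian law, $G(c)>0$ for every real $c$. Thus $\rho_{K_i}>0$ almost surely, which excludes $K_i=d$. ∎

#### 5.1.1. Proof of Proposition 1

We first need an increasing random sequence whose entries do not reveal their positions. This use of Ramsey's theorem is standard in lower bounds (see [12, 7]), and no novelty is claimed for the lemma.

**LEMMA 1.** *For every integer $M\ge1$ and every $\gamma>0$, there are an integer $n$ and a random sequence $a_1<\dots<a_M$ in $\{1,\dots,n\}$ such that $\mathrm{TV}(a_I,a_J)\le\gamma$ for all index sets $I,J$ of equal size. Here $a_I$ is the increasing subsequence indexed by $I$.*

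*Proof.* Consider a finite zero-sum game. The minimizer chooses the sequence. The maximizer chooses, for each pair $(I,J)$ of equal size, a family $F_{IJ}$ of $|I|$-element subsets of $\{1,\dots,n\}$. The payoff is

$$\sum_{I,J}\big(\mathbb 1\{a_I\in F_{IJ}\}-\mathbb 1\{a_J\in F_{IJ}\}\big).$$

Given a mixed strategy of the maximizer, color each set $S$ of size at most $M$ by the list of integers $\lfloor4^M\gamma^{-1}\Pr\{S\in F_{IJ}\}\rfloor$, over the pairs with $|I|=|J|=|S|$. The number of colors is bounded independently of $n$ and of the strategy.

For $n$ large, Ramsey's theorem, applied once for each size, gives an $M$-element set on whose subsets the color depends only on the size. Against this set, each of the at most $4^M$ terms has expectation at most $\gamma4^{-M}$. By the minimax theorem, some random sequence has expected payoff at most $\gamma$ against every choice of the families. The best response to that sequence has payoff $\sum_{I,J}\mathrm{TV}(a_I,a_J)$. ∎

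*The random law.* Take $A=(a_1,\dots,a_M)$ and $n$ from Lemma 1, and let $B>1$. The parameters $M$, $\gamma$, and $B$ are fixed at the end, with $B$ chosen last. Independently of each other and of $A$, draw

$$\sigma\ \text{ uniform on }[-B^{2n},0],\qquad \theta\ \text{ uniform on }[-H,H]^d,\qquad H=\exp(B^{2n}).$$

Given $(A,\sigma,\theta)$, let $\mathbb P$ be the law of the following scenario. Draw $Z$, $v$, and $\xi$ independently and uniformly on $(0,1]$, $[-1,1]^d$, and $[1,2]$, respectively. Call $a=a_{\lceil MZ\rceil}$ the *label*, and set

$$u=\exp(-B^{2a+1})\,v,\qquad \nu=\exp(\sigma-B^{2a}\xi),\qquad y=u^\top\theta+\nu.\tag{7}$$

This law has a density. The idea is that the $d$ sampled scenarios with the smallest labels have overwhelming leverage, so that their noises $\nu$ are confounded with $\theta$. The remaining noises locate $\sigma$ too coarsely to reveal where the upper tail lies.

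*The levels.* Generate $N$ scenarios and number them so that $Z_1<\dots<Z_N$. The sample $\mathbf D$ lists them in an independent, uniformly random order. Put $\rho_k=Z_k$ for $d<k\le N$, and

$$j_k=\lceil MZ_k\rceil,\qquad b_k=a_{j_k}\quad(1\le k\le N),\qquad j_{N+1}=M+1.$$

Let $\mathcal E$ be the event that $j_{k+1}-j_k\ge2$ for $k=1,\dots,N$. Its probability tends to one as $M\to\infty$. Outside $\mathcal E$, set all levels equal to 1. On $\mathcal E$, write

$$\lambda(a)=\exp(\sigma-B^{2a-1}),\qquad s=B^{2b_{d+1}-1},$$

and define

$$\begin{aligned}
\omega_d&=\exp(\sigma+2s),&\alpha_d&=\exp(\sigma-s)=\lambda(b_{d+1}),\\
\omega_k&=\lambda(a_{j_k+1}),&\alpha_k&=\lambda(a_{j_{k+1}-1})\qquad(d<k\le N).
\end{aligned}$$

Since $\lambda$ is decreasing, the required orderings hold.

*A leverage bound.* The matrix $V$ with rows $v_1^\top,\dots,v_d^\top$ is almost surely invertible. Let $C=d\|V^{-1}\|_\infty$, and note that the law of $C$ does not depend on $B$. On $\mathcal E$ we have $B^{2b_i+1}\le s$ for $i\le d$. So if $|u_i^\top z|\le r$ for all $i\le d$, then $\|Vz\|_\infty\le r\exp(s)$. It follows that

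$$\|z\|_1\le Cr\exp(s),\qquad |u^\top z|\le Cr\exp(s-B^{2a+1})\tag{8}$$

for every regressor $u$ with label $a$.

*Derivation of (a).* Work on $\mathcal E$ and put $z=\hat x-\theta$. The decision $\theta$ has costs $\nu_i\le\exp(\sigma)$, so $c_1^*\le\exp(\sigma)$. By Definition 2, $|\nu_i-u_i^\top z|\le\kappa\exp(\sigma)$. Hence (8) applies with $r=(\kappa+1)\exp(\sigma)$. In this part, "large $B$" means larger than a bound that depends only on $C$ and $\kappa$.

A new scenario has cost $|\nu-u^\top z|\le\exp(\sigma)[1+C(\kappa+1)\exp(s)]$. Since $s\ge B$, this is at most $\omega_d$ for large $B$. Thus $G(\omega_d)=0$.

Now fix $j$ with $j_{d+1}\le j\le M$, and let $b=a_j$. If the new scenario has label $a\ge b$, then $s\le B^{2a-1}$. For large $B$ its cost is at most

$$\exp(\sigma)\big[\exp(-B^{2a})+C(\kappa+1)\exp(B^{2a-1}-B^{2a+1})\big]\le\lambda(a)\le\lambda(b).$$

Suppose instead that $a<b$. Given the label, $\nu$ is independent of $u$. On its support it has density $1/(B^{2a}\nu)\le\exp(2B^{2b-2}-\sigma)$. The probability that $|\nu-u^\top z|\le\lambda(b)$ is therefore at most $2\exp(2B^{2b-2}-B^{2b-1})$, which is at most $1/B$ for large $B$.

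The labels below $b$ have total mass $(j-1)/M$. Consequently,

$$\frac{j-1}M-\frac1B\le G(\lambda(a_j))\le\frac{j-1}M .$$

Since $Z_k\le j_k/M\le Z_k+1/M$, we obtain, on $\mathcal E$ and for large $B$,

$$G(\omega_k)\le\rho_k+\frac1M,\qquad G(\alpha_k)\ge\rho_{k+1}-\frac2M-\frac1B,\qquad k=d,\dots,N.\tag{9}$$

*Derivation of (b) for $k>d$, and of (c).* Condition on a value of $(Z_1,\dots,Z_N)$ in $\mathcal E$. This changes neither the law of $A$ nor that of the other ingredients, namely $\sigma$, $\theta$, the $v_i$ and $\xi_i$, the listing order, and the seed.

The pair $(\mathbf D,\omega_k)$ is a function of these ingredients and of $a_I$, where $I=\{j_1,\dots,j_N\}\cup\{j_k+1\}$. The pair $(\mathbf D,\alpha_k)$ is the same function with $a_J$ in place of $a_I$, where $J=\{j_1,\dots,j_N\}\cup\{j_{k+1}-1\}$. Indeed, the added index occupies position $k+1$ in both sets. By Lemma 1, the two laws are within $\gamma$.

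Similarly, $(\mathbf D,\omega_d,\dots,\omega_N)$ is a function of the other ingredients and of the labels indexed by $\{j_1,\dots,j_N\}\cup\{j_k+1:d<k\le N\}$. These indices interlace in the same way throughout $\mathcal E$. Hence the conditional laws given any two values in $\mathcal E$ are within $\gamma$. Averaging over two independent copies of $(Z_i)$ bounds the distance in (c) by $\gamma+2\Pr(\mathcal E^c)$.

*Derivation of (b) for $k=d$.* Condition on $(Z_i)\in\mathcal E$, on $A$ and the $v_i$, and on the listing order and the seed. The remaining variables $(\xi_1,\dots,\xi_N,\sigma,\theta)$ are independent and uniform. We give a transformation of them that leaves $\mathbf D$ unchanged, turns $\alpha_d$ into $\omega_d$, and almost preserves their law.

Define $g\in\mathbb R^d$, as a function of $\xi_1,\dots,\xi_d$ only, by

$$u_i^\top g=(\exp(3s)-1)\exp(-B^{2b_i}\xi_i),\qquad i=1,\dots,d.$$

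For $i>d$, put $q_i=u_i^\top g\,\exp(B^{2b_i}\xi_i)$. Apply (8) to $g$ with $r=\exp(3s)$, and use $s\le B^{2b_i-1}$ for $i>d$. This gives

$$\|g\|_1\le C\exp(4B^{2n-1}),\qquad |q_i|\le C\exp\big(4B^{2b_i-1}+2B^{2b_i}-B^{2b_i+1}\big).\tag{10}$$

In particular, $q_i\to0$ uniformly in $\xi_1,\dots,\xi_N$ as $B\to\infty$. For large $B$, define

$$\sigma'=\sigma+3s,\qquad\theta'=\theta-\exp(\sigma)g,\qquad
\xi_i'=\begin{cases}\xi_i,&i\le d,\\ \xi_i+B^{-2b_i}\,[\,3s-\ln(1+q_i)\,],&i>d.\end{cases}$$

Substitution in (7) gives $\nu_i'=\exp(3s)\nu_i$ for $i\le d$, and $\nu_i'=(1+q_i)\nu_i$ for $i>d$. In both cases $\nu_i'=\nu_i+\exp(\sigma)u_i^\top g$, so that

$$u_i^\top\theta'+\nu_i'=y_i\quad\text{for all }i,\qquad \exp(\sigma'-s)=\omega_d.$$

Thus the map that sends the original variables to $(\mathbf D,\alpha_d)$ sends the primed variables to $(\mathbf D,\omega_d)$.

It remains to compare the laws of the two sets of variables as $B\to\infty$. We do this in three steps.

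1. Given $\xi_1,\dots,\xi_d$, each $\xi_i'$ with $i>d$ is a function of $\xi_i$ alone. This function moves points by at most $3/B+o(1)$ and has derivative $1/(1+q_i)$. So these variables are conditionally independent, each with density uniformly $1+o(1)$ on an interval whose endpoints tend to 1 and 2.
2. The variable $\sigma'$ is independent of the $\xi_i$. It is uniform on the original interval, of length $B^{2n}$, shifted by $3s\le3B^{2n-1}$.
3. Given the $\xi_i$ and $\sigma$, the vector $\theta'$ is uniform on a translate of $[-H,H]^d$. By (10) and $\sigma\le0$, the translation has 1-norm $o(H)$, uniformly.

Hence the total variation distance between the primed and the original variables tends to zero. The law of the conditioning variables does not depend on $B$, and $\alpha_d=\omega_d$ outside $\mathcal E$. Dominated convergence therefore gives

$$\mathrm{TV}\big((\mathbf D,\alpha_d),(\mathbf D,\omega_d)\big)\to0\qquad(B\to\infty).\tag{11}$$

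*Choice of the parameters.* Choose $M\ge3/\eta$ so large that $\Pr(\mathcal E^c)\le\eta/3$, and set $\gamma=\eta/3$. This fixes $n$ and the law of $A$. Since $C$ is almost surely finite, we can choose $B\ge M$ so large that (9) holds with probability at least $1-\eta$ and the distance in (11) is at most $\eta$. Then (a), (b), and (c) hold. ∎

### 5.2. Proof of Theorem 2

In the construction of Proposition 1, put $\ell_k=L(\omega_k)$ and $h_k=U(\omega_k)$. These sequences are nondecreasing in $k$, satisfy $\ell_k\le h_k$, and obey

$$\max_k\Phi(\ell_k,h_k)\le W.\tag{12}$$

The variable $U(\alpha_k)-U(\omega_k)$ is nonnegative, and by (b) its mean is at most $\eta$. By Markov's inequality, $U(\alpha_k)\le h_k+\sqrt\eta$ for all $k$, except with probability at most $N\sqrt\eta$. The box covers $G$ with probability at least $1-\beta$. Combining these facts with (a), we find that

$$\ell_k\le\rho_k+\eta,\qquad\rho_{k+1}\le h_k+\eta+\sqrt\eta,\qquad k=d,\dots,N,$$

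with probability at least $1-\beta-\eta-N\sqrt\eta$.

By compactness, $(\rho,\ell,h)$ converges in law along some sequence $\eta\to0$. By (c), the limiting coefficients are independent of $\rho$, so their law defines a Dirichlet box. For $\zeta>0$, apply the portmanteau theorem to the closed event

$$\{\ell_k\le\rho_k+\zeta\ \text{ and }\ \rho_{k+1}\le h_k+\zeta\text{ for all }k\}.$$

Its probability under the limit law is at least $1-\beta$. Letting $\zeta\downarrow0$ gives $\Gamma\ge1-\beta$.

The left side of (12) is a bounded continuous function of $(\ell,h)$, so both claims about $W'$ follow on passing to the limit. If $W\le w$ always, then $W'\le w$ almost surely. Since $\Gamma$ is an average over the coefficients, some realization of them has size at most $w$ and confidence at least $1-\beta$. ∎

### 5.3. Proof of Corollary 1

The first claim follows from Theorem 2 and (5). For (6), take any sequence $d=d_N<N$, let $\bar w=\max\{d/N,2\chi_\beta/\sqrt N\}$, and fix $\zeta\in(0,1)$.

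The mean of $\rho_{d+1}$ is within $1/N$ of $d/N$, and its variance is at most $(d+1)/N^2\le2\bar w/N$. Since $N\bar w\to\infty$,

$$(\rho_{d+1}-d/N)/\bar w\to0\quad\text{in probability}.\tag{13}$$

*Upper bound.* Let $w=(1+\zeta)\bar w$. Set $\ell_d=0$ and $h_d=\min\{1,w,d/N+w/2\}$. For $k>d$, set

$$\ell_k=\max\{0,k/N-w/2\},\qquad h_k=\min\{1,k/N+w/2\}.$$

This box has width at most $w$. The event in (5) occurs if $\rho_{d+1}\le w$ and the Kolmogorov–Smirnov statistic of the $N$ uniform variables is at most $w/2$. By (13) and Kolmogorov's limit theorem,

$$\liminf\Gamma\ge\Pr\{\sup_t|Y(t)|\le(1+\zeta)\chi_\beta\}>1-\beta.$$

*Lower bound.* Consider any sequence of deterministic Dirichlet boxes of width at most $w=(1-\zeta)\bar w$. By passing to subsequences, it suffices to treat two cases.

If $\bar w=d/N$, the event in (5) requires $\ell_d=0$ and hence $\rho_{d+1}\le w$. By (13), $\Gamma\to0$.

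Otherwise $\bar w=2\chi_\beta/\sqrt N$ and $d=O(\sqrt N)$. Fix $0<t_1<\dots<t_p<1$. The indices $k_i=\lceil Nt_i\rceil$ eventually exceed $d$. The event in (5) then confines the vector $(\sqrt N(\rho_{k_i}-t_i))_i$ to a deterministic cube of side $2(1-\zeta)\chi_\beta$.

This vector converges in law to $(Y(t_i))_i$. The convergence is uniform over rectangles, because the limiting distribution function is continuous. By Anderson's inequality [1], a centered Gaussian law gives a translate of a centered cube no more mass than the cube itself. Hence

$$\limsup\Gamma\le\Pr\{\max_i|Y(t_i)|\le(1-\zeta)\chi_\beta\}.$$

For a sufficiently fine grid, the right side is less than $1-\beta$. ∎

### 5.4. Proof of Theorem 3

We attach a bit to each possible set of observed scenario types, and we store it only in the types outside that set. This is the replicated secret-sharing pattern of [10]. The linear program uses the familiar representation of faces of a polytope by vanishing squares; see [3] for other realizations of decision rules as linear programs.

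*The hidden bits.* Let $p=\lfloor(d-1)/2\rfloor\ge d/4$ and $\tau=1/20$. List the subsets of $\{1,\dots,p\}$ as $S_1,\dots,S_{2^p}$, in order of nondecreasing size. For $g\in\{0,1\}^{2^p}$ and $t=1,\dots,p$, put

$$y_t(g)=\sum_{j:\ t\notin S_j}g_j\tau^j .$$

A *view* is a set of the form $\mathsf v=\{(t,y_t(g)):t\in S_k\}$. It determines $k$ and does not depend on $g_k$. It also determines each $g_j$ with $j<k$: there is some $t\in S_k\setminus S_j$, and $g_j$ is a digit of $y_t(g)$. Therefore

$$\hat y_t=y_t(g)\quad(t\in S_k),\qquad \hat y_t=\sum_{j<k:\ t\notin S_j}g_j\tau^j\quad(t\notin S_k)$$

are functions of the view.

*The program.* Write $x=(\mu,q_1,\dots,q_p,s_1,\dots,s_p)$, with one further coordinate fixed at zero if $d$ is even. Let

$$\psi(x;t,y)=\mu y^2-2q_ty+s_t,$$

which is linear in $x$. To a view $\mathsf v$ with type set $S_k$, associate the point $x_{\mathsf v}$ given by

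$$\mu=\tau^{-2k-1},\qquad q_t=\mu\hat y_t,\qquad s_t=\mu\hat y_t^2+\tau\mathbb 1\{t\notin S_k\}.$$

Then

$$\psi(x_{\mathsf v};t,y)=\tau^{-2k-1}(y-\hat y_t)^2+\tau\mathbb 1\{t\notin S_k\}.\tag{14}$$

This quantity is nonnegative, and it vanishes exactly when $(t,y)\in\mathsf v$. Let $\mathcal X$ be the convex hull of the finitely many points $x_{\mathsf v}$. Let $\psi_0$ be the least positive value of (14) over all views and all possible pairs $(t,y_t(g))$. Choose $\gamma>0$ such that $\gamma\mu<\min\{\tau,\psi_0/p\}$ on $\mathcal X$.

Under $\mathbb P_g$, a scenario carries the pair $(t,y_t(g))$ with probability $1/N$ for each $t$. With the remaining probability it is blank, in which case $\psi:=0$. Every scenario also carries an independent variable $\xi$, uniform on $[0,\zeta]$, where $\zeta\in(0,\tau]$ is fixed below. Let $\mathcal Q=\{\mathbb P_g\}$ and

$$f=\psi+\gamma\mu+\xi.$$

The cost has no atoms, so the problem is nondegenerate.

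*The solution.* Let $\mathsf v$ be the view formed by the sampled pairs, with type set $S_k$. First omit the terms $\xi$. Since $\psi\ge0$ on $\mathcal X$, the objective in (1) is then at least the linear function

$$\Lambda(x)=\gamma\mu+\frac1p\sum_{(t,y)\in\mathsf v}\psi(x;t,y),$$

with equality at $x_{\mathsf v}$.

Consider another view $\mathsf v'$. If $\mathsf v'$ strictly contains $\mathsf v$, its coordinate $\mu$ is larger, so $\Lambda(x_{\mathsf v'})>\Lambda(x_{\mathsf v})$. If it does not contain $\mathsf v$, then $\Lambda(x_{\mathsf v'})\ge\psi_0/p>\Lambda(x_{\mathsf v})$. Hence $x_{\mathsf v}$ is the unique minimizer.

Restoring the terms $\xi$ changes the objective by at most $\zeta$. Since $\mathcal X$ is compact and there are finitely many views and pairs, we can fix $\zeta$ so small that every minimizer $x^*$ satisfies $|\psi(x^*;t,y)-\psi(x_{\mathsf v};t,y)|\le\tau$ for all possible pairs. The cost of a new scenario at $x^*$ is then within $3\tau$ of its value of $\psi$ at $x_{\mathsf v}$.

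*The risk.* That value is zero for blank scenarios and for $t\in S_k$. For $t\notin S_k$,

$$g_k\tau^k\le y_t(g)-\hat y_t\le g_k\tau^k+2\tau^{k+1}.$$

So (14) is at most $5\tau$ if $g_k=0$, and at least $1/\tau$ if $g_k=1$. Every new cost is thus at most $0.4$ or at least $19$, and

$$R(x^*,1)=g_k\,\frac{p-|S_k|}N.$$

Now draw $g$ uniformly. The sampled types are independent of $g$, and given the types the sample does not involve $g_k$. Hence $g_k$ is a fair bit conditionally on $\mathbf D$. For every estimator,

$$\mathbb E|\hat r-R(x^*,1)|\ge\frac{\mathbb E[p-|S_k|]}{2N}=\frac p{2N}\Big(1-\frac1N\Big)^N\ge\frac p{8N}\ge\frac d{32N}.$$

The maximum over $g$ is at least this average. ∎

## 6. Summary and conclusions

The Dirichlet law uses only the ranks of the empirical costs and discards the rest of the sample. For distribution-free thresholds and for the worst-case size of a probability box, we have shown that nothing is lost by doing so. This holds exactly, for every $N>d$, already in linear regression with an unknown density. It remains true if min-max is replaced by any fit within a constant factor of it. When $d$ is much larger than $\sqrt N$, a box with the accuracy of validation therefore requires scenarios that were not fitted, or assumptions on their law.

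At a single prescribed level we have obtained the order $d/N$ for linear programs. The sharp constant in that problem, and its counterpart for unconstrained regression, are not determined here.
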